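\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Cumulants of the discrete total variation at finite sample size:\\
uniform expansions, lattice corrections, and the fifth limiting cumulant}
\author{Claude}
\date{Autonomous unpublished manuscript}

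\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $d=\sum_i|X_{i+1}-X_i|$ be the discrete total variation of a uniform multinomial histogram with $n$ cells and $N$ observations. For fixed $n$ and $N\to\infty$, Bani\'c and Elezovi\'c proved that the normalized cumulants of $d$ converge, and they gave the limits through order four in elementary form. We show that every cumulant of fixed order has a complete asymptotic expansion in powers of $n/N$, with a remainder that is uniform over $N\ge n\ge2$. Let $p$ be the least prime factor of $n$. The $k$th correction to the $m$th cumulant is free of the residue of $N$ modulo $n$ if $\min(m,k)<n-n/p$, and depends on it if $m=k=n-n/p$. For $n\ge3$ we evaluate the first correction through order four. This proves the $1/N$ approach of the skewness and the excess kurtosis that had been observed numerically, with elementary coefficients that behave like $0.826\sqrt n$ and $4.127$ for large $n$. A second formula for the cumulants holds for all $N\ge1$ and $n\ge2$. It implies that $d$ is asymptotically normal if and only if $n\to\infty$ and $N^2/n\to\infty$. Finally, we evaluate the fifth limiting cumulant in terms of elementary constants and the expected maximum of six normal variables.
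\end{abstract}

\section{Introduction}\label{sec:intro}

Distribute $N$ observations independently over $n\ge2$ ordered cells with positive probabilities $\mathbf r=(r_1,\ldots,r_n)$, and let $X_1,\ldots,X_n$ be the counts. With $D_i=X_{i+1}-X_i$ and $\tilde D_i=D_i-N(r_{i+1}-r_i)$, the discrete total variation and its centered version are
\[
d=\sum_{i=1}^{n-1}|D_i|,\qquad d_{\mathbf r}=\sum_{i=1}^{n-1}|\tilde D_i| .
\]
Unless another null is named, $\mathbf r$ is uniform, so that $d_{\mathbf r}=d$. We write $\rho=N/n$ and denote the $m$th cumulant by $\kappa_m$. For independent standard normal variables $W_1,W_2,\ldots$ we put
\[
Y_i=W_{i+1}-W_i,\qquad D=\sum_{i=1}^{n-1}|Y_i|,\qquad \lambda_m=\lambda_m(n)=\kappa_m(D).
\]

Bani\'c and Elezovi\'c~\cite[Theorems~3.1 and~4.2, Section~4.1]{BE} proved that $\kappa_m(d/\sqrt\rho)\to\lambda_m$ for fixed $n$, that $\lambda_m=u_mn+v_m$ for $n\ge m$ with constants $u_m,v_m$, and that $\lambda_m$ is elementary for $m\le4$. These results give no rate and do not allow $n$ to grow with $N$. The higher limiting cumulants, the $1/N$ terms and the regime of bounded $\rho$ are Problems~1, 2 and~5 of~\cite[Section~9]{BE}. Our main result replaces the limit by the expansion
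\begin{equation}\label{eq:main}
\kappa_m(d/\sqrt\rho)=\lambda_m(n)+\sum_{k=1}^{K-1}b_{m,k}\,\rho^{-k}+O(n\rho^{-K}),\qquad N\ge n\ge2,
\end{equation}
where $b_{m,k}=O(n)$ and the implied constants depend only on $m$ and $K$.

\paragraph{Relation to the literature.}
The first four moments of $D$ are due to Kamat~\cite{kamat}, and the closed form of the four-edge moment to Finch~\cite{finch}. For fixed $n\ge3$ the mean of $d$ has a complete expansion~\cite[Theorem~5.5]{P1}. Up to three terms are known for the variance~\cite{P2}, and for both moments under a general null~\cite{P3,P4}. The first two moments for fixed $N$ are studied in~\cite{sparse}. For the skewness and the kurtosis, the only finite-$N$ expansion known to us is the case $n=2$ in~\cite[Section~5]{BE}. The classical central limit theorems for a growing number of cells~\cite{holst,morris} concern sums of functions of single counts, which $d$ is not.

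For fixed $n$ we follow the route used in~\cite{P2,P3} and proposed in~\cite{BE}: a local Edgeworth expansion is summed over a lattice. We do the sum by Poisson's formula, as is done for polytopes in~\cite{brandolini}. For the uniformity in $n$ we combine analytic de-Poissonization~\cite{JS} with Brillinger's formula for cumulants by conditioning~\cite{brillinger}. That moments built from factorials have small cumulants is a principle used systematically by F\'eray~\cite{feray}; Lemma~\ref{lem:extract} is an analytic form of it with an explicit main term.

\paragraph{Contributions.}
\begin{enumerate}
\item For fixed $n$ and every positive null, a complete expansion of every cumulant of $d_{\mathbf r}$; under the uniform null, the first order at which the residue of $N$ appears (Theorem~\ref{thm:fixed}).
\item Under the uniform null, the expansion~\eqref{eq:main}, and the cumulants per cell at every density $\rho$ (Theorem~\ref{thm:main}). The exact range of asymptotic normality follows (Corollary~\ref{cor:clt}). This settles the central limit theorem and the conditioned cumulants in Problem~5 of~\cite{BE}.
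\item The coefficients $b_{m,1}$ in elementary form for $m\le4$ and $n\ge3$ (Theorem~\ref{thm:first}), and hence the $1/N$ terms of the skewness and the excess kurtosis (Corollary~\ref{cor:skew}). This solves Problem~2 of~\cite{BE}.
\item The fifth limiting cumulant (Theorem~\ref{thm:fifth}). At order five, the question of elementarity in Problem~1 of~\cite{BE} is reduced to one classical constant.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:fixed} treats fixed $n$, Section~\ref{sec:uniform} proves the uniform statements, and Section~\ref{sec:closed} evaluates the constants. Sections~\ref{sec:discussion} and~\ref{sec:open} state the scope of the results and what remains open.

\section{The expansion for a fixed number of cells}\label{sec:fixed}

Put $h=\rho^{-1/2}$. For a vector $a=(a_1,\ldots,a_{n-1})$ of nonnegative integers let $|a|=\sum a_i$ and $F_a(y)=\prod_i|y_i|^{a_i}$.

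\begin{proposition}[Edge monomials]\label{prop:mono}
Fix $n\ge2$, a null $\mathbf r$ with all $r_i>0$, and $a$. For every $K\ge1$, as $N\to\infty$,
\[
\E F_a(h\tilde D)=\sum_{k<K}e_{a,k}\,\rho^{-k}+O(\rho^{-K}).
\]
The $e_{a,k}$ are bounded and depend on $N$ only through $N\mathbf r$ modulo $\Z^n$, and $e_{a,0}$ is the expectation of $F_a$ under the Gaussian limit of $h\tilde D$.
\end{proposition}

\begin{proof}
The successive differences of the integer vectors with sum zero form the lattice $\Lambda=\{y\in\Z^{n-1}:\sum_iiy_i\equiv0\pmod n\}$, of index $n$. The vector $\tilde D$ is a sum of $N$ bounded i.i.d.\ centered vectors with minimal lattice $\Lambda$. It lies in a coset $\Lambda+s_N$ determined by $N\mathbf r$ modulo $\Z^n$. The weighted local Edgeworth expansion~\cite[Theorem~22.1]{BR} gives, for every $A$ and uniformly on this coset,
\begin{equation}\label{eq:local}
\Pr(\tilde D=y)=nh^{n-1}\Bigl\{\sum_{l<2K}h^lg_l(hy)+O\bigl(h^{2K}(1+|hy|)^{-A}\bigr)\Bigr\}.
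\end{equation}
Here $g_0$ is the limiting Gaussian density, and the Edgeworth term $g_l$ is $g_0$ times a polynomial with the parity of $l$. For $A>|a|+n$ the remainder contributes $O(h^{2K})$ to the expectation.

Let $f_l=F_ag_l$ and $\hat f_l(\xi)=\int f_l(x)e^{-\ii\xi\cdot x}dx$. Poisson's formula reads
\begin{equation}\label{eq:poisson}
nh^{n-1}\sum_{y\in\Lambda+s_N}f_l(hy)=\sum_{j=0}^{n-1}\ \sum_{\xi:\ \xi_i\in2\pi(ji/n+\Z)}e^{\ii\xi\cdot s_N}\hat f_l(\xi/h).
\end{equation}
Since $f_l$ is continuous and decays rapidly, it is valid once the right side converges absolutely. For a Schwartz function $g$ of one variable and an integer $c\ge0$, integration by parts on both half-lines gives
\[
\int|x|^cg(x)e^{-\ii\xi x}dx=\mathbf 1\{c\text{ odd}\}\sum_{\substack{t\ge0\\c+t+1<2K}}\frac{2(c+t)!}{t!}\,\frac{g^{(t)}(0)}{(\ii\xi)^{c+t+1}}+O(|\xi|^{-2K}),
\]
where the implied constant is a Schwartz seminorm of $g$. Apply this to $\hat f_l(\xi/h)$ in each variable of $J=\{i:\xi_i\ne0\}$. These $\xi_i$ satisfy $|\xi_i|\ge2\pi/n$, and every resulting factor is $O(h^2\xi_i^{-2})$. Hence~\eqref{eq:poisson} converges absolutely, and the terms containing a remainder add up to $O(h^{2K})$.

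The other terms have $a_i$ odd for all $i\in J$. After summation over $\xi$, each contributes a bounded function of the coset times
\begin{equation}\label{eq:term}
h^{\,l+\sum_{i\in J}(a_i+t_i+1)}\int\prod_{i\notin J}|x_i|^{a_i}\,\Bigl(\prod_{i\in J}\partial_i^{t_i}\Bigr)g_l\Big|_{x_J=0}\,\prod_{i\notin J}dx_i .
\end{equation}
By parity the integral vanishes unless $l+\sum t_i$ is even, so only even powers of $h$ occur. The power $h^0$ requires $J=\varnothing$ and $l=0$.
\end{proof}

\begin{theorem}[Fixed $n$ and the residue of $N$]\label{thm:fixed}
Fix $n\ge2$ and $m,K\ge1$.
\begin{enumerate}
\item[(a)] For a fixed null with all $r_i>0$,
\[
\kappa_m(d_{\mathbf r}/\sqrt\rho)=\sum_{k<K}b_{m,k}\,\rho^{-k}+O(\rho^{-K}),
\]
with bounded coefficients that depend on $N$ only through $N\mathbf r$ modulo $\Z^n$. Under the uniform null $b_{m,0}=\lambda_m$.
\item[(b)] Let the null be uniform, let $p$ be the least prime factor of $n$, and put $q=n-n/p$. If $m<q$ or $k<q$, then $b_{m,k}$ does not depend on $N$. Up to a term independent of $N$, the coefficient $b_{q,q}$ equals
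\[
q!\,\bigl(-\sqrt{2/\pi}\bigr)^q\,p^{\,1-5n/(2p)}\,\mathbf 1\{p\mid N\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The cumulant is a polynomial in the moments of Proposition~\ref{prop:mono} with $|a|\le m$.

(b) Now $s_N\in\Z^{n-1}$ and $\sum_ii(s_N)_i\equiv-N\pmod n$, so the phase in~\eqref{eq:poisson} is $e^{-2\pi\ii jN/n}$. Only $j\ne0$ can produce a dependence on $N$. For such $j$ the number $ji/n$ fails to be an integer for $n-\gcd(j,n)\ge q$ indices $i$, and these all belong to $J$. The term~\eqref{eq:term} then requires $|a|\ge q$ and carries at least the power $h^{2q}$. This proves the first assertion.

Equality in both bounds forces $j=j'n/p$ with $1\le j'<p$, $J=\{i:p\nmid i\}$, $a=\mathbf 1_J$ and $l=t_i=0$. The integral in~\eqref{eq:term} is then the density of $(Y_i)_{i\in J}$ at zero. This vector consists of $n/p$ independent blocks with covariance determinant $p$, so the density is $(2\pi)^{-q/2}p^{-n/(2p)}$. The sum over $\xi$ gives
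\[
\prod_{i\in J}\sum_{\xi_i}\frac{-2}{\xi_i^2}=\prod_{i\in J}\frac{-2}{4\sin^2(\pi j'i/p)}=(-2)^qp^{-2n/p},
\]
and the phases add up to $p\,\mathbf 1\{p\mid N\}-1$. Finally, $F_a$ occurs $q!$ times in $d^q$, and the coefficients of the lower moments do not depend on $N$.
\end{proof}

Thus the residue affects the term of order $1/N$ only for $n=2$, and it can affect the term of order $1/N^2$ only for $n\le4$.

\section{Uniformity in the number of cells}\label{sec:uniform}

From now on the null is uniform. The $m$th moment of $d/\sqrt\rho$ has size $n^m$, whereas~\eqref{eq:main} has a remainder linear in $n$. We obtain the required cancellation from independent Poisson counts.

Let $C_j(z)$ be the $j$th cumulant of $d$ when the counts are i.i.d.\ Poisson with mean $z$. It extends to an entire function. A joint cumulant of $|D_{i_1}|,\ldots,|D_{i_j}|$ vanishes in this model unless the indices form an interval, by the argument of~\cite[Lemma~4.1]{BE}. Let $A_{j,L}(z)$ be the sum of those with index set $\{1,\ldots,L\}$. Then
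\[
C_j=nU_j+V_j\quad(n\ge j),\qquad U_j=\sum_{L=1}^jA_{j,L},\qquad V_j=-\sum_{L=1}^jLA_{j,L}.
\]
The functions $U_j,V_j$ are entire, vanish at $0$ and do not depend on $n$. Define
\begin{equation}\label{eq:psi}
\psi_m(\rho)=U_m(\rho)+\sum_{r=2}^m(-1)^{r-1}\sum_{|\Pi|=r}\frac{d^{\,r-2}}{d\rho^{\,r-2}}\Bigl(\rho^{r-1}\prod_{B\in\Pi}U'_{|B|}(\rho)\Bigr),
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\ldots,m\}$ into $r$ blocks. For example,
\[
\psi_2=U_2-\rho(U_1')^2,\qquad \psi_3=U_3-3\rho U_1'U_2'+\bigl(\rho^2(U_1')^3\bigr)'.
\]

\begin{theorem}[Cumulants at finite $N$, uniformly in $n$]\label{thm:main}
Let the null be uniform and let $m,K\ge1$. The implied constants below depend only on $m$ and $K$.
\begin{enumerate}
\item[(a)] The expansion~\eqref{eq:main} holds for all $N\ge n\ge2$, with the coefficients of Theorem~\ref{thm:fixed}, and $b_{m,k}=O(n)$ for $k<K$. For $n\ge8m^2$ the ratio $b_{m,k}/n$ is a polynomial in $1/n$ of degree at most $k+1$.
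\item[(b)] For all $N\ge1$ and $n\ge2$,
\[
\kappa_m(d)=n\,\psi_m(\rho)+O\bigl((1+\rho)^{m/2}\bigr).
\]
\end{enumerate}
\end{theorem}

The proof follows two lemmas. We write $(T)_s=T!/\Gamma(T+1-s)$. By Stirling's series, $(T)_s/T^s$ has an asymptotic expansion in powers of $1/T$ with leading term $1$.

\begin{lemma}[Poisson cumulants at a complex mean]\label{lem:complex}
There are real numbers $u_{j,k}$, with $u_{j,0}=u_j$, such that for every $K\ge0$
\[
U_j(z)=\sum_{k<K}u_{j,k}z^{j/2-k}+O\bigl(|z|^{j/2-K}e^{4j(|z|-\re z)}\bigr),\qquad |z|\ge\tfrac12,\quad|\arg z|\le\pi .
\]
The same holds for $V_j$, with coefficients $v_{j,k}$.
\end{lemma}

\begin{proof}
Let $\tilde\mu_a(z)$ be the Poisson expectation of $F_a$ for a run of consecutive edges with all $a_i\ge1$. The functions $U_j$ and $V_j$ are polynomials in the $\tilde\mu_a$, homogeneous of weight $j$ when $\tilde\mu_a$ has weight $|a|$. It therefore suffices to prove the analogous statement for $\tilde\mu_a$, with $j=|a|$ and with the Gaussian moment as leading coefficient.

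The run covers $\ell\le2|a|$ cells. Put $v=\ell z$ and $s=|a|/2$. Conditioning on the total of these cells gives $\tilde\mu_a(z)=e^{-v}\sum_Tm_Tv^T/T!$, where $m_T$ is the multinomial moment for $\ell$ cells and $T$ observations. The coefficients in Proposition~\ref{prop:mono} have period $\ell$ in $T$, so
\[
m_T=\sum_{k<K}\sum_{\zeta^\ell=1}c_{k,\zeta}\,\zeta^T(T)_{s-k}+O\bigl((1+T)^{s-K}\bigr).
\]
The remainder contributes $O(|v|^{s-K}e^{|v|-\re v})$. For the other terms we use the Mittag-Leffler asymptotics~\cite[\S18.1]{HTF}: for real $\sigma$,
\[
\sum_{T\ge0}\frac{v^T}{\Gamma(T+1-\sigma)}=v^\sigma e^v+O(1),\qquad|v|\ge1,\quad|\arg v|\le\pi .
\]
The terms with $\zeta=1$ give the powers $v^{s-k}$. The terms $O(1)$ contribute $O(e^{-|v|}e^{|v|-\re v})$. For $\zeta\ne1$ there is $c>0$ with $(|v|-\re v)+(|v|-\re\zeta v)\ge c|v|$, and hence $|e^{\zeta v-v}|\le e^{-c|v|}e^{2(|v|-\re v)}$. Since $2\ell\le4|a|$, all errors have the stated size.
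\end{proof}

For a function $f$ on the unit circle put
\[
\cM f=\frac{N!}{2\pi N^N}\int_{-\pi}^{\pi}f(w)\,e^{Nw}w^{-N}\,d\theta,\qquad w=e^{\ii\theta}.
\]
Then $\cM w^k=(N)_k/N^k$ for integers $k\ge0$, and in particular $\cM1=1$. Let $\cK(f_1,\ldots,f_r)$ be the joint cumulant formed with $\cM$ in place of an expectation. Finally let $\cT(f)=f(1)$ and, for $r\ge2$,
\[
\cT(f_1,\ldots,f_r)=(-1)^{r-1}\frac{d^{\,r-2}}{dw^{r-2}}\bigl(w^{r-1}f_1'\cdots f_r'\bigr)\Big|_{w=1}.
\]

\begin{lemma}[Cumulants of coefficient extraction]\label{lem:extract}
Let $0<\delta\le\frac12$. Suppose that $f_1,\ldots,f_r$ are analytic and bounded by $1$ on $|w-1|\le\delta$, and are measurable on the unit circle with $|f_i(e^{\ii\theta})|\le e^{N(1-\cos\theta)/(2r)}$. Then, with constants depending only on $r$,
\[
\cK(f_1,\ldots,f_r)=N^{1-r}\cT(f_1,\ldots,f_r)+O\bigl((N\delta^2)^{-r}\bigr)
\]
and $\cK(f_1,\ldots,f_r)=O\bigl((N\delta^2)^{1-r}\bigr)$.
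\end{lemma}

\begin{proof}
\emph{The order for polynomials.} The number $(N)_k/N^k$ is the probability that $k$ independent uniform labels from $\{1,\ldots,N\}$ are distinct. By inclusion--exclusion it equals $\sum_G(-1)^{e(G)}N^{c(G)-k}$. The sum is over the graphs on $k$ labelled vertices, and $e(G)$ and $c(G)$ count edges and components. Divide the vertices into groups of sizes $k_1,\ldots,k_r$. The weight is multiplicative over components, so by M\"obius inversion $\cK(w^{k_1},\ldots,w^{k_r})$ is the sum over the graphs that become connected when each group is contracted to a point. These have $k-c(G)\ge r-1$. Hence, for fixed polynomials, $\cK(f_1,\ldots,f_r)$ is $N^{1-r}$ times a polynomial in $1/N$.

\emph{The main term for polynomials.} Put $P=\sum_{i=2}^rt_if_i$ and consider the formal power series in the $t_i$
\[
\langle f\rangle=\frac{\cM(fe^{NP})}{\cM e^{NP}}=\sum_{j\ge0}\frac{N^j}{j!}\cK(f,\underbrace{P,\ldots,P}_{j}).
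\]
For a polynomial $f$ it converges coefficientwise as $N\to\infty$, by the first step. Moreover
\[
\langle fg\rangle-\langle f\rangle\langle g\rangle=\sum_{j\ge0}\frac{N^j}{j!}\cK(f,g,P,\ldots,P)\to0 .
\]
So $\langle f\rangle\to f(w_*)$, where $w_*=\lim\langle w\rangle$. The identity $\cM((w-1)f)=-N^{-1}\cM(wf')$ holds for monomials. Applied to $e^{NP}$, it gives $w_*=1-w_*P'(w_*)$. By Lagrange inversion,
\[
f_1(w_*)=f_1(1)+\sum_{j\ge1}\frac{(-1)^j}{j!}\frac{d^{\,j-1}}{dw^{j-1}}\bigl(f_1'\,(wP')^j\bigr)\Big|_{w=1}.
\]
Taking the coefficient of $t_2\cdots t_r$ gives $\cK=N^{1-r}\cT+O(N^{-r})$ for fixed polynomials.

\emph{General functions.} By Stirling's formula the kernel of $\cM$ is $O(\sqrt N e^{-N(1-\cos\theta)})$, and
\begin{equation}\label{eq:laplace}
\sqrt N\int_{-\pi}^{\pi}|\theta|^ke^{-N(1-\cos\theta)/2}d\theta=O(N^{-k/2}).
\end{equation}
So $\cK=O(1)$. Cauchy's estimates give $\cT=O(\delta^{2-2r})$. Both claims are thus trivial if $N\delta^2\le1$, and otherwise the second follows from the first.

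Let $N\delta^2>1$ and write $f_i=\sum_{k<2r}f_{i,k}(w-1)^k+R_i$. Then $|f_{i,k}|\le\delta^{-k}$ and
\[
|R_i(e^{\ii\theta})|\le C_r(|\theta|/\delta)^{2r}e^{N(1-\cos\theta)/(2r)} .
\]
This follows from Cauchy's estimates if $|w-1|\le\delta/2$, and from the triangle inequality otherwise. Expand $\cK$ and $\cT$ multilinearly. Give $(w-1)^k$ the order $k$ and $R_i$ the order $2r$. By~\eqref{eq:laplace}, a term of $\cK$ of total order at least $2r$ is $O((N\delta^2)^{-r})$, and the corresponding term of $\cT$ is zero. A term of smaller total order contains only polynomials, and its error is $O(\delta^{-2r}N^{-r})$ by the second step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Poisson expectation of $d^j$ is $e^{-nz}\sum_T\E_T(d^j)(nz)^T/T!$, where $\E_T$ refers to $T$ observations. Cauchy's formula on $z=\rho w$ therefore gives the identity of formal series $\E e^{td}=\cM\exp\sum_jC_j(\rho w)t^j/j!$. Taking logarithms, as in~\cite{brillinger}, we get
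\begin{equation}\label{eq:total}
\kappa_m(d)=\sum_\Pi\cK\bigl(C_{|B|}(\rho w):B\in\Pi\bigr),
\end{equation}
the sum being over all partitions of $\{1,\ldots,m\}$. Consider a partition with block sizes $j_1,\ldots,j_r$.

(a) For $n<8m^2$ the claim is Theorem~\ref{thm:fixed}. Let $n\ge8m^2$ and $\delta=1/(2\sqrt\rho)$, so that $N\delta^2=n/4$. On $|w-1|\le\delta$ the point $z=\rho w$ satisfies $|z|\ge\frac12$ and $|z|-\re z\le\frac14$. Also $4j\rho\le N/(2r)$ for $j,r\le m$. By Lemma~\ref{lem:complex}, $C_j(\rho w)$ and its $K$-term expansion satisfy the hypotheses of Lemma~\ref{lem:extract} after division by a constant multiple of $n\rho^{j/2}$. Their difference does so after division by a constant multiple of $n\rho^{j/2-K}$. Replacing each $C_j$ in~\eqref{eq:total} by its expansion therefore costs
\[
O\bigl(n^r\rho^{m/2-K}\,n^{1-r}\bigr)=O(n\rho^{m/2-K}).
\]
What remains is a finite sum of terms
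\[
\rho^{m/2-\sum k_i}\prod_{i=1}^r(nu_{j_i,k_i}+v_{j_i,k_i})\ \cK(w^{s_1},\ldots,w^{s_r}),\qquad s_i=j_i/2-k_i .
\]
Hankel's integral for $1/\Gamma(N+1-s)$, taken over the circle of radius $N$ and the two rays from $-N$ to $-\infty$, gives $\cM w^s=(N)_s/N^s+O(e^{-N})$. The last factor is thus a function of $N$ alone with an asymptotic series $\sum_lc_lN^{-l}$. By Lemma~\ref{lem:extract} with $\delta=\frac12$, only $l\ge r-1$ occurs.

Since $N^{-l}=n^{-l}\rho^{-l}$, the $l$th term contributes to the coefficient of $\rho^{m/2-k}$, where $k=l+\sum k_i$, a fixed linear combination of $n,1,n^{-1},\ldots,n^{-k}$. The terms and remainders with $k\ge K$ are $O(n\rho^{m/2-K})$. For fixed $n$ an asymptotic expansion along a residue class of $N$ is unique, so the coefficients are those of Theorem~\ref{thm:fixed}.

(b) The $\Pi$-term of~\eqref{eq:psi} is $\rho^{1-r}\cT(U_{j_1}(\rho w),\ldots,U_{j_r}(\rho w))$. Lemma~\ref{lem:complex} and Cauchy's estimates with $\delta=1/(2\sqrt\rho)$ therefore give
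\begin{equation}\label{eq:psibound}
\psi_m(\rho)=O(\rho^{m/2}),\qquad\rho\ge1 .
\end{equation}
Together with Theorem~\ref{thm:fixed} this settles $n<8m^2$.

For $n\ge8m^2$ insert $C_j=nU_j+V_j$ into~\eqref{eq:total}. If $\rho\ge1$, apply Lemma~\ref{lem:extract} as in~(a). A term containing some $V_j$ is $O(n^{r-1}\rho^{m/2}n^{1-r})$. The remaining term is $n^rN^{1-r}\cT+O(\rho^{m/2})$, and $n^rN^{1-r}=n\rho^{1-r}$. If $\rho<1$, take $\delta=\frac12$ and use $U_j(\rho w),V_j(\rho w)=O(\rho)$ on $|w|\le\frac32$. The two errors are then $O((n\rho)^{r-1}\rho N^{1-r})$ and $O((n\rho)^rN^{-r})$, and both are $O(1)$.
\end{proof}

\begin{corollary}[The range of asymptotic normality]\label{cor:clt}
Under the uniform null, along any sequence of pairs $(N,n)$ with $\Var d>0$, the variable $(d-\E d)/\sqrt{\Var d}$ tends in law to $\mathcal N(0,1)$ if and only if $n\to\infty$ and $N^2/n\to\infty$. In that case $\Var d\sim n\psi_2(\rho)$.
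\end{corollary}

\begin{proof}
The function $\psi_m$ is entire and vanishes at $0$. For fixed $N$ and $n\to\infty$, $d$ is bounded and equals $2N$ with probability tending to one. For $m\ge2$, Theorem~\ref{thm:main}(b) then shows that $N\psi_m'(0)$ is bounded in $N$. Hence $\psi_m(\rho)=O(\rho^2)$ for $\rho\le1$.

Next we bound $\psi_2$ from below. In the Poisson model put $c=U_1'(\rho)$; differentiation gives $c=2\Pr(X_1=X_2)\ge2e^{-2\rho}$, as in~\cite[Lemma~3.1]{sparse}. Since $\Cov(d,\sum X_i)=(n-1)\rho c$, we have $\psi_2=\lim_nn^{-1}\Var(d-c\sum X_i)$. Given the odd cells, the even cells contribute independently. An even cell with count $x$, left neighbour $0$ and right neighbour $1$ contributes $x+|x-1|-cx$, and the values at $x=0$ and $x=1$ differ by $c$. Therefore $\psi_2\ge\frac12(\rho e^{-2\rho})^2c^2$. As $\rho\to\infty$, Lemma~\ref{lem:complex} and Cauchy's estimate give $\psi_2/\rho\to u_2=1.0522\ldots$. Thus
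\begin{equation}\label{eq:psi2}
\psi_2(\rho)\asymp\min(\rho,\rho^2),\qquad\rho>0 .
\end{equation}
If $n\to\infty$ and $n\rho^2=N^2/n\to\infty$, Theorem~\ref{thm:main}(b) now gives $\Var d\sim n\psi_2$. With~\eqref{eq:psibound} it also shows that the standardized cumulant of order $m\ge3$ is $O(\min(n,n\rho^2)^{1-m/2})$. Normality follows by the method of moments.

If the condition fails, there is a subsequence on which either $n\rho^2$ is bounded, or $n$ is constant and $N\to\infty$. In the first case $\Var d=O(1)$, so the integer-valued variable $d$ has an atom of mass bounded away from zero, which excludes a continuous limit. In the second case the limit is the standardized $D$, which is bounded below.
\end{proof}

\section{The coefficients in closed form}\label{sec:closed}

Put $\alpha=\arcsin\frac13$, $\beta=\arcsin\frac23$ and $\chi=\arccos\frac14$. For a polynomial $P$ in $x_1,\ldots,x_{n-1}$ define
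\[
[P]_a=\int F_a\,P(-\partial)g_0 ,
\]
where $g_0$ is the density of $Y$. This is the expectation of the distributional derivative $P(\partial)F_a$. Variables with $a_i=0$ may be set to zero, and we omit zeros at the ends of $a$. With $x_0=x_n=0$, $\sigma_i=x_{i-1}+x_{i+1}$ and $\tau_i=x_{i-1}-x_{i+1}$, let
\begin{equation}\label{eq:La}
\cL_a=\frac18\Bigl(\sum_ix_i^2\tau_i\Bigr)^2+\sum_i\Bigl(\frac{x_i^4}{12}-\frac{x_i^3\sigma_i}6+\frac{x_i^2x_{i+1}^2}4\Bigr)-\frac1{12}\sum_{i:\,a_i=1}x_i^2,
\end{equation}
and put $\mu_a=[1]_a$ and $\nu_a=[\cL_a]_a$. Both are invariant under reversal of $a$.

Let $B_L(t)=\sum_{a_1,\ldots,a_L\ge1}\mu_at^{|a|}/\prod a_i!$. Separated runs of edges are independent, and $k$ runs of given lengths with sum $L$ can be placed in $\binom{n-L}k$ ways. Hence
\begin{equation}\label{eq:runs}
Z_n(t):=\E e^{tD}=\sum_{k\ge0}\ \sum_{L_1+\cdots+L_k<n}\binom{n-\sum L_i}{k}B_{L_1}\cdots B_{L_k}.
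\end{equation}
This expresses $\lambda_m(n)$ as a polynomial in the $\mu_a$. A dot will denote the derivative of such a polynomial at $\varepsilon=0$ when every $\mu_a$ is replaced by $\mu_a+\varepsilon\nu_a$.

\subsection{The first correction}

\begin{theorem}[The coefficient of $n/N$]\label{thm:first}
Under the uniform null, for $n\ge3$ and $m\ge1$,
\begin{equation}\label{eq:bm1}
b_{m,1}=\dot\lambda_m-\frac1{8n}\Bigl\{m(m-2)\lambda_m+\sum_{j=1}^{m-1}\binom mj j(m-j)\lambda_j\lambda_{m-j}\Bigr\}.
\end{equation}
For $m\le4$ and $n\ge m$ we have $\dot\lambda_m=\dot u_mn+\dot v_m$, where $\dot u_1=-\dot v_1=-1/(8\sqrt\pi)$ and
\begin{align*}
\pi\dot u_2&=\tfrac32-\tfrac49\sqrt3,\qquad\pi\dot v_2=\tfrac89\sqrt3-\tfrac52,\\
\pi^{3/2}\dot u_3&=\tfrac{27}8\pi-30-\tfrac{25}6\sqrt2+\tfrac{50}3\sqrt3+\tfrac34\alpha,\\
\pi^{3/2}\dot v_3&=-\tfrac{21}4\pi+66+\tfrac{25}2\sqrt2-\tfrac{125}3\sqrt3-\tfrac94\alpha,\\
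\pi^2\dot u_4&=\tfrac{32}3\pi^2+\bigl(\tfrac{320}9\sqrt3-84\bigr)\pi+1000+\tfrac{680}3\sqrt2-680\sqrt3-\tfrac{68}3\sqrt5-120\alpha-\tfrac{64}3\sqrt3\,\chi,\\
\pi^2\dot v_4&=-\tfrac{58}3\pi^2+\bigl(158-\tfrac{856}9\sqrt3\bigr)\pi-2744-\tfrac{2312}3\sqrt2+\tfrac{5984}3\sqrt3\\
&\qquad+\tfrac{272}3\sqrt5+408\alpha+\tfrac{256}3\sqrt3\,\chi .
\end{align*}
In the remaining case, $\pi^2\dot\lambda_4(3)=\frac{38}3\pi^2+(\frac{184}9\sqrt3-88)\pi+416-\frac{544}3\sqrt3$.
\end{theorem}

The proof needs the constants $\nu_a$, which we compute first.

\begin{table}[ht]
\centering\small
\caption{Cluster constants through order four. The $\mu_a$ are the known Gaussian moments, see~\cite[Section~4.1]{BE}. The value of $\nu_{11}$ is the constant $a_*$ of~\cite{P2}.}
\label{tab:constants}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
$a$&$\mu_a$&$\nu_a$\\
\midrule
$1$&$2/\sqrt\pi$&$-1/(8\sqrt\pi)$\\
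$2$&$2$&$0$\\
$11$&$\frac13+2\sqrt3/\pi$&$-2\sqrt3/(9\pi)$\\
$3$&$8/\sqrt\pi$&$1/(2\sqrt\pi)$\\
$21$&$5/\sqrt\pi$&$1/(16\sqrt\pi)$\\
$111$&$\pi^{-3/2}(4\sqrt2+2\pi-6\alpha)$&$\pi^{-3/2}(-\frac{25}{36}\sqrt2-\frac\pi8+\frac\alpha8)$\\
$4$&$12$&$2$\\
$31$&$2+9\sqrt3/\pi$&$\frac13+\sqrt3/\pi$\\
$22$&$6$&$1$\\
$211$&$\frac23+5\sqrt3/\pi$&$-\sqrt3/(3\pi)$\\
$121$&$12/\pi$&$-1/(2\pi)$\\
$1111$&$\frac2{15}+\pi^{-2}(4\sqrt5-2\pi+12\beta+4\sqrt3\,\chi)$&$\pi^{-2}\bigl(-\frac{17}{18}\sqrt5+(\frac29\sqrt3-\frac14)\pi-\frac89\sqrt3\,\chi\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[The cluster corrections]\label{lem:nu}
The $\nu_a$ with $|a|\le4$ are as in Table~\ref{tab:constants}.
\end{lemma}

\begin{proof}
\emph{Rules.} By Gaussian integration by parts, a factor $Y_i$ under the expectation acts on the bracket as $2x_i-\sigma_i$, and a factor $Y_i^2$ as $(2x_i-\sigma_i)^2+2$. This reduces the exponents $2$ and $3$ to $0$ and $1$. If $a_i=1$ and $R$ is free of $x_i$, then $|y|=y\operatorname{sgn}y$ gives
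\begin{equation}\label{eq:stein}
[R]=[(2x_i-\sigma_i)x_iR].
\end{equation}
Since $|y|''$ is twice the Dirac mass at $0$, a factor $x_i^2$ with $a_i=1$ \emph{ties} the two cells of edge $i$. For a set $S$ of such edges write $\{P\}=[P\prod_{i\in S}x_i^2]$. The identity $y\delta_0^{(k)}(y)=-k\delta_0^{(k-1)}(y)$ gives
\[
\{(2x_i-\sigma_i)P\}=-\{\partial P/\partial x_i\},\qquad i\in S .
\]
This is the recursion for Gaussian moments, so the tied variables in $P$ may be averaged out by Wick's rule. A single tied variable has mean $\sigma_i/2$ and variance $-\frac12$. Two adjacent ones have means $(2x_{i-1}+x_{i+2})/3$ and $(x_{i-1}+2x_{i+2})/3$, variances $-\frac23$ and covariance $-\frac13$.

A block of $k$ tied cells acts as one normal variable of variance $1/k$, with the weight $(2/\pi)^{(k-1)/2}k^{-1/2}$. Suppose that all $a_i=1$ and that the ties leave three blocks of sizes $k_1,k_2,k_3$, with sum $\ell$, joined by edges with variables $x,y$. The bivariate normal formulas~\cite{nabeya} give
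\begin{equation}\label{eq:blocks}
\{x^2y^2\}=\omega_\ell,\quad\{x^2\}=\frac{\ell\omega_\ell}{(k_1+k_2)k_3},\quad\{xy\}=-s_{k_1k_2k_3},\quad\{1\}=\frac{\ell\omega_\ell}{k_1k_2k_3}+\frac{s_{k_1k_2k_3}}{k_2},
\end{equation}
where
\[
\omega_\ell=\frac{(2/\pi)^{(\ell-1)/2}}{\sqrt\ell},\qquad
s_{k_1k_2k_3}=\frac{(2/\pi)^{(\ell-1)/2}}{\sqrt{k_1k_2k_3}}\arcsin\sqrt{\frac{k_1k_3}{(k_1+k_2)(k_2+k_3)}} .
\]

\emph{At most two odd exponents.} For one edge, $\sqrt\pi\,[x^k]_1=2,1,-\frac12,\frac34$ for $k=0,2,4,6$. For two edges, $[xy]_{11}=-\frac13$ and
\[
\begin{array}{c|ccccccccc}
P&x^2&x^4&x^3y&x^2y^2&x^6&x^5y&x^4y^2&x^3y^3&x^4y^2(x-y)^2\\\hline
{}[P]_{11}/\omega_3&3/2&-1/2&1/2&1&1/3&-5/6&-2/3&-1/3&2/3
\end{array}
\]
The values of $\nu_1,\ldots,\nu_4$, $\nu_{22}$ and $\nu_{11}=-\omega_3/3$ are now read off~\eqref{eq:La}. Reducing the exponents in the other cases gives
\begin{align*}
\nu_{21}&=\bigl[\tfrac1{12}(x^2+2)(x^4-x^2)+\tfrac7{12}x^4+\tfrac12x^2\bigr]_1=\tfrac1{16\sqrt\pi},\\
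\nu_{211}&=\bigl[(x^2+2)\cL_{11}-\tfrac12(x^3+x)xy(y-x)+\tfrac7{12}x^4+\tfrac12x^2\bigr]_{11}=-\tfrac12\omega_3,\\
\nu_{31}&=\bigl[\tfrac34y^2(x-y)^2+\tfrac12x^2-xy+\tfrac32y^2-\tfrac12(2x-y)y^3\\
&\qquad+\tfrac1{12}((2x-y)^2+2)(y^4-y^2)\bigr]_{11}=\tfrac13+\tfrac32\omega_3,\\
\nu_{121}&=\bigl[\tfrac14(x^2-z^2)^2+\tfrac1{12}(x^4+z^4-x^2-z^2)((x+z)^2+2)\\
&\qquad+\tfrac13(x+z)(x^3+z^3)+\tfrac12(x^2+z^2)\bigr]_{101}=-\tfrac1{2\pi}.
\end{align*}
In the last formula $x$ and $z$ belong to two independent edges.

\emph{All exponents equal to one.} Averaging one tied variable replaces $x_i^3$ by $\frac12x_i^2\sigma_i$ and $x_i^4$ by $x_i^2(\frac14\sigma_i^2-\frac12)$. Doing this in the second sum of~\eqref{eq:La} and in the diagonal terms of the square gives $\nu_{1\cdots1}=-\frac18\Sigma_1+\frac1{32}\Sigma_2+\frac14\Sigma_3$, where
\[
\Sigma_1=\sum_i[x_i^2],\qquad\Sigma_2=\sum_i[x_i^2(x_{i-1}^2-x_{i+1}^2)^2],\qquad\Sigma_3=\sum_{i<j}[x_i^2x_j^2\tau_i\tau_j].
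\]
For three edges, \eqref{eq:blocks} gives $[x_1^2]=\pi^{-3/2}(2\sqrt2+\frac\pi2-\alpha)$ and $[x_2^2]=\pi^{-3/2}(2\sqrt2+\alpha)$. The brackets of $x_1^2x_2^4$, $x_1^4x_2^2$, $x_1^3x_2^3$ and $x_1^2x_2^3x_3$ are $-\frac49$, $-\frac79$, $-\frac29$ and $\frac23$ times $\omega_4$. Hence $\Sigma_2=-\frac{40}9\omega_4$ and $\Sigma_3=\frac79\omega_4$, which gives $\nu_{111}$.

For four edges, two applications of~\eqref{eq:stein} give
\begin{align*}
[x_1^2]&=2[x_1^2x_4^2]-\tfrac32[x_1^2x_2^2x_3x_4]+[x_1^2x_2x_3^2x_4],\\
[x_2^2]&=2[x_2^2x_4^2]-\tfrac32[x_1^2x_2^2x_3x_4]+\tfrac12[x_1x_2^2x_3^2x_4],
\end{align*}
so $\Sigma_1=10\omega_5+6s_{311}-s_{131}+4s_{212}$. Next,
\[
[x_1^2x_2^4+x_1^4x_2^2]=-\tfrac{55}{36}\omega_5-\tfrac43s_{311},\qquad[x_1^2x_2^2x_3^2]=\tfrac54\omega_5,\qquad[x_2^2x_3^4]=-\tfrac5{12}\omega_5-\tfrac23s_{131},
\]
so $\Sigma_2=-\frac{80}9\omega_5-\frac83s_{311}-\frac43s_{131}$. The pairs $(1,2)$, $(1,3)$, $(2,3)$ and $(1,4)$ contribute to $\Sigma_3$ the amounts
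\[
\tfrac{10}9\omega_5+\tfrac13s_{311},\qquad-\tfrac54\omega_5-s_{221},\qquad\tfrac53\omega_5+s_{131},\qquad s_{212},
\]
and the first two are counted twice by symmetry. Altogether
\[
\nu_{1111}=-\tfrac{85}{72}\omega_5-\tfrac23s_{311}+\tfrac13s_{131}-\tfrac12s_{221}-\tfrac14s_{212}.
\]
Multiplied by $\pi^2$, the five constants here are $4/\sqrt5$, $2\chi/\sqrt3$, $(2\pi-4\chi)/\sqrt3$, $\frac\pi2-\beta$ and $2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $Q_k=\sum_{j=1}^n(x_{j-1}-x_j)^k$. The cumulant generating function of $h(D_1,\ldots,D_{n-1})$ is
\[
N\log\frac1n\sum_{j=1}^ne^{h(x_{j-1}-x_j)}=\frac{Q_2}2+\frac{hQ_3}6+h^2\Bigl(\frac{Q_4}{24}-\frac{Q_2^2}{8n}\Bigr)+O(h^3).
\]
For $n\ge3$ we have $q\ge2$, so only two kinds of terms~\eqref{eq:term} carry $h^2$. The term with $J=\varnothing$ and $l=2$ gives $[Q_3^2/72+Q_4/24-Q_2^2/(8n)]_a$. A term with $J=\{i\}$, $a_i=1$ and $j=l=t_i=0$ gives $-\sum_{k\ne0}(2\pi k)^{-2}[x_i^2]_a=-\frac1{12}[x_i^2]_a$. The polynomial $Q_3^2/72+Q_4/24$ is~\eqref{eq:La} without its last sum. Differentiating $\E F_a(\sqrt t\,Y)=t^{|a|/2}\mu_a$ twice at $t=1$ gives $[Q_2^2]_a=|a|(|a|-2)\mu_a$. Therefore
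\[
e_{a,1}=\nu_a-\frac{|a|(|a|-2)}{8n}\,\mu_a .
\]
The polynomials $Q_3$ and $Q_4$ are additive over separated runs, and $[Q_3]=0$ on each run by parity. So $\mu_a+\varepsilon\nu_a$ is multiplicative over runs modulo $\varepsilon^2$, and by~\eqref{eq:runs} the terms $\nu_a$ contribute $\dot\lambda_m$. With $\vartheta=t\,d/dt$, the other terms add $-\vartheta(\vartheta-2)Z_n/(8n)$ to $Z_n$. They add $-\{\vartheta(\vartheta-2)\log Z_n+(\vartheta\log Z_n)^2\}/(8n)$ to its logarithm, and~\eqref{eq:bm1} follows.

Taking the logarithm of~\eqref{eq:runs} gives $u_1=-v_1=\mu_1$ and
\begin{align*}
u_2&=\mu_2+2\mu_{11}-3\mu_1^2,\qquad v_2=-\mu_2-4\mu_{11}+5\mu_1^2,\\
u_3&=\mu_3+6\mu_{21}+6\mu_{111}-9\mu_1\mu_2-24\mu_1\mu_{11}+20\mu_1^3,\\
v_3&=-\mu_3-12\mu_{21}-18\mu_{111}+15\mu_1\mu_2+60\mu_1\mu_{11}-44\mu_1^3,\\
u_4&=\mu_4+8\mu_{31}+6\mu_{22}+24\mu_{211}+12\mu_{121}+24\mu_{1111}-12\mu_1(\mu_3+8\mu_{21}+10\mu_{111})\\
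&\qquad-9\mu_2^2-48\mu_2\mu_{11}-60\mu_{11}^2+120\mu_1^2(\mu_2+3\mu_{11})-210\mu_1^4,\\
v_4&=-\mu_4-16\mu_{31}-12\mu_{22}-72\mu_{211}-36\mu_{121}-96\mu_{1111}+4\mu_1(5\mu_3+60\mu_{21}+102\mu_{111})\\
&\qquad+15\mu_2^2+120\mu_2\mu_{11}+192\mu_{11}^2-264\mu_1^2(\mu_2+4\mu_{11})+558\mu_1^4 .
\end{align*}
For $n=3$ the first four moments of $D$ are $2\mu_1$, $2\mu_2+2\mu_{11}$, $2\mu_3+6\mu_{21}$ and $2\mu_4+8\mu_{31}+6\mu_{22}$. The product rule and Table~\ref{tab:constants} now give the stated values.
\end{proof}

Let $\gamma_1(N,n)$ and $\gamma_2(N,n)$ be the skewness and the excess kurtosis of $d$.

\begin{corollary}[Skewness and kurtosis]\label{cor:skew}
Under the uniform null, uniformly for $N\ge n\ge3$,
\[
\gamma_1(N,n)=\frac{\lambda_3}{\lambda_2^{3/2}}-\frac{c_1(n)}N+O\Bigl(\frac{n^{3/2}}{N^2}\Bigr),\qquad
\gamma_2(N,n)=\frac{\lambda_4}{\lambda_2^2}-\frac{c_2(n)}N+O\Bigl(\frac n{N^2}\Bigr),
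\]
with the elementary coefficients
\[
c_1(n)=\frac{n(3\lambda_3b_{2,1}-2\lambda_2b_{3,1})}{2\lambda_2^{5/2}},\qquad
c_2(n)=\frac{n(2\lambda_4b_{2,1}-\lambda_2b_{4,1})}{\lambda_2^3}.
\]
As $n\to\infty$, $c_1(n)/\sqrt n\to0.826\ldots$ and $c_2(n)\to4.127\ldots$.
\end{corollary}

\begin{proof}
Since $\lambda_2\asymp n$, the expansions follow from Theorem~\ref{thm:main}(a) with $K=2$ once $\rho$ exceeds an absolute constant. For bounded $\rho\ge1$ we have $\Var d\asymp n$. This follows from Theorem~\ref{thm:main}(b) and~\eqref{eq:psi2} for large $n$, and the finitely many other laws are nondegenerate. Every term is then of the order of the remainder. The limits follow by taking the coefficients of $n$ in $\lambda_m$ and in~\eqref{eq:bm1}.
\end{proof}

\begin{remark}[Numerical check]
The formulas give $c_1(3)=1.5297$ and $c_2(3)=3.3901$, which are the values fitted to exact tables in~\cite[Section~5]{BE}. At $(N,n)=(200,10)$ the two-term approximations are $0.48987$ and $0.29288$. The exact values are $0.489866$ and $0.292961$~\cite[Section~7.3]{BE}, while the limits are $0.50311$ and $0.31351$. For $m=2$, \eqref{eq:bm1} reproduces the variance correction of~\cite[Theorem~7.1]{P2}.
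\end{remark}

\subsection{The fifth limiting cumulant}

Let $M_6=\E\max(W_1,\ldots,W_6)=1.267206\ldots$. Let $\mathbb A$ be the $\mathbb Q$-algebra generated by $\pi^{\pm1/2}$, square roots of positive integers and arcsines of rational numbers. Problem~1 of~\cite{BE} asks whether the cluster constants of every order lie in $\mathbb A$.

\begin{theorem}[The fifth cumulant of the limit law]\label{thm:fifth}
For every $n\ge2$, $\lambda_5(n)$ is given by~\eqref{eq:runs}, Table~\ref{tab:constants} and the moments
\begin{gather*}
\sqrt\pi\,(\mu_5,\mu_{41},\mu_{32},\mu_{221},\mu_{212})=(64,\tfrac{71}2,28,14,\tfrac{23}2),\\
\pi^{3/2}\mu_{311}=18\sqrt2+10\pi-31\alpha,\qquad\pi^{3/2}\mu_{131}=20\sqrt2+15\pi-54\alpha,\\
\pi^{3/2}\mu_{2111}=10\sqrt2+\tfrac92\pi-13\alpha,\qquad\pi^{3/2}\mu_{1211}=12\sqrt3+\tfrac53\pi,\\
\mu_{11111}=\frac{16}{15}M_6+\frac1{3\sqrt\pi}+\frac{4\sqrt2+4\sqrt3-\frac43-18\alpha}{\pi^{3/2}}+\frac{8\sqrt3-\eta}{\pi^{5/2}},
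\end{gather*}
where $\eta=8\sqrt2\arcsin\frac15+4\sqrt3\arcsin\frac45$. In particular,
\begin{align*}
u_5&=128M_6+\frac{120}{\pi^{5/2}}\Bigl\{-\tfrac{151}{90}\pi^2+\tfrac\pi3(164-14\sqrt2+100\sqrt3-25\alpha)+\tfrac{6552}5+336\sqrt2\\
&\qquad-888\sqrt3-48\sqrt5-48\sqrt6+(72\sqrt3-504)\alpha-144\beta-48\sqrt3\,\chi-\eta\Bigr\}=6.293\ldots.
\end{align*}
Moreover $\lambda_5(n)-128\max(n-5,0)\,M_6\in\mathbb A$. So for $n\ge6$, $\lambda_5(n)\in\mathbb A$ if and only if $M_6\in\mathbb A$.
\end{theorem}

\begin{proof}
The first five moments follow by regression on the only edge with an odd exponent. The rules in the proof of Lemma~\ref{lem:nu} give
\begin{gather*}
\mu_{311}=[6-4x_1^2+x_2^2]_{111},\qquad\mu_{131}=[6-4x_2^2+(x_1+x_3)^2]_{111},\\
\mu_{2111}=[2+x_1^2]_{111},\qquad\mu_{1211}=[2+x_1^2+x_3^2]_{1011}.
\end{gather*}
The only new bracket is $[x_1x_3]_{111}=2s_{211}-2s_{121}=\pi^{-3/2}(\pi-6\alpha)$, by~\eqref{eq:stein}.

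For the five-edge moment put $G_k(x)=e^{-kx^2/2}$ and $E_k(x)=\operatorname{erf}(x\sqrt{k/2})$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By the proof of~\cite[Lemma~4.3]{BE},
\[
H(x):=\E\,|x-W_2|\,|W_2-W_1|=\tfrac2{\sqrt\pi}xE_2+\tfrac2\pi G_2+\tfrac12(1-E_1^2).
\]
One integration by parts gives $\int_0^x\varphi H=P-R$, with the odd functions
\[
P=\tfrac1{12}(3E_1-E_1^3)+\tfrac{\sqrt3}\pi E_3,\qquad R=\tfrac{\sqrt2}\pi G_1E_2 .
\]
Conditioning on $W_3$ and $W_4$ and writing $|x-y|$ as the length of an interval, we obtain
\[
\mu_{11111}=\iint\varphi(x)H(x)\,|x-y|\,\varphi(y)H(y)\,dx\,dy=2\int\bigl\{P(\infty)^2-(P-R)^2\bigr\}.
\]
Put $\Theta=\pi^{-1/2}\int G_2E_1^4$. The normal quadrant formula gives
\[
\int G_kE_aE_b=\sqrt{\frac8{\pi k}}\arcsin\sqrt{\frac{ab}{(a+k)(b+k)}} .
\]
We have $\int(P(\infty)^2-P^2)=2\int xPP'$. Using $\int xG_kf=k^{-1}\int G_kf'$ and $2\arcsin(1/\sqrt5)=\arcsin\frac45$, this equals
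\begin{multline*}
\frac4\pi\int\Bigl\{\frac{G_2(3-12E_1^2+5E_1^4)}{48}+\frac{G_4(1-E_1^2)}\pi-\frac{\sqrt3}{2\pi}G_2E_1E_3+\frac{3G_6}{\pi^2}\Bigr\}\\
=\frac{3+5\Theta}{12\sqrt\pi}+\frac{2\sqrt2-2\alpha}{\pi^{3/2}}+\frac{8\sqrt3-\eta}{2\pi^{5/2}} .
\end{multline*}
The integrals of $G_1E_2$ against $E_1$, $E_1^3$ and $E_3$ are $\sqrt{\pi/2}$ times $1-2\alpha/\pi$, $(1-\Theta)/2$ and $1$; the first two follow by parts from $E_1'=\sqrt{2/\pi}\,G_1$. Hence
\[
2\int PR=\frac{5+\Theta}{12\sqrt\pi}+\frac{2\sqrt3-\alpha}{\pi^{3/2}},\qquad\int R^2=\frac2{3\pi^{3/2}} .
\]
Finally $M_6=30\int\varphi^2\Phi^4=\frac{15}{16\sqrt\pi}(1+12\alpha/\pi+\Theta)$, and eliminating $\Theta$ gives $\mu_{11111}$. In~\eqref{eq:runs} this moment enters $\lambda_5$ with the coefficient $120\max(n-5,0)$, and all the other moments lie in $\mathbb A$.

It remains to compute $u_5$. Splitting off the run that contains the last edge gives $Z_n=Z_{n-1}+\sum_{L<n}B_LZ_{n-L-1}$, with $Z_0=Z_1=1$. Since $\lambda_m=u_mn+v_m$ for large $n$, the formal series $\zeta=\exp(-\sum_mu_mt^m/m!)$ solves $\zeta=1-\sum_LB_L\zeta^{L+1}$. By Lagrange inversion,
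\[
\sum_{m\ge1}u_m\frac{t^m}{m!}=\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{L_1,\ldots,L_k\ge1}\binom{\sum L_i+k-1}{k-1}B_{L_1}\cdots B_{L_k}.
\]
Substituting the moments into the coefficient of $t^5$ gives the stated expression. (The terms $k=1,\ldots,5$ contribute $461.3099$, $-2210.3279$, $3844.2433$, $-2900.7080$ and $806.4$ to $\pi^{5/2}u_5/120$.)
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{Proved for every positive null.} For fixed $n$ and $\mathbf r$, each cumulant of $d_{\mathbf r}/\sqrt\rho$ has a complete expansion in integer powers of $1/N$ with bounded coefficients.

\emph{Proved for the uniform null.} The expansion is uniform for $N\ge n$. The limiting cumulants therefore have an error $O(n/N)$ per cell, however large $n$ is. At every density, the cumulants per cell are the $\psi_m$ up to the error in Theorem~\ref{thm:main}(b).

\emph{Not proved.} We do not control the dependence of the constants on $m$, and the results give no level guarantee for Cornish--Fisher critical values. Theorem~\ref{thm:fifth} does not decide whether $M_6\in\mathbb A$. The cyclic statistic is not treated.

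\section{Open problems}\label{sec:open}

\begin{enumerate}
\item \textbf{Uniformity in the order.} Is $|\kappa_m(d/\sqrt\rho)|\le C^mm!\,n$ for all $m$ and all $N\ge n$? Such a bound would give moderate deviations uniformly in $\rho\ge1$.
\item \textbf{Smooth profiles.} Theorem~\ref{thm:main} uses equal cell probabilities. Its analogue for $r_i\propto f(i/n)$, with $f$ smooth and positive, would be a finite-$N$ form of the profile law of~\cite{BE}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BE} N.~Bani\'c and N.~Elezovi\'c, Properties of the discrete total variation distribution: the limit law, its cumulants, and the tail approximation, arXiv:2611.41614.
\bibitem{P1} N.~Bani\'c and N.~Elezovi\'c, Discrete total variation under the multinomial, Part~1: expectation under the uniform null, arXiv:2610.13366.
\bibitem{P2} N.~Bani\'c and N.~Elezovi\'c, Discrete total variation under the multinomial, Part~2: variance under the uniform null, arXiv:2610.17046.
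\bibitem{P3} N.~Bani\'c and N.~Elezovi\'c, Discrete total variation under the multinomial, Part~3: expectation under a general distribution, arXiv:2610.41255.
\bibitem{P4} N.~Bani\'c and N.~Elezovi\'c, Discrete total variation under the multinomial, Part~4: variance under a general distribution, arXiv:2611.09592.
\bibitem{BR} R.~N. Bhattacharya and R.~Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}, Wiley, 1976.
\bibitem{brandolini} L.~Brandolini, L.~Colzani, B.~Gariboldi, G.~Gigante and A.~Monguzzi, Euler--MacLaurin summation formula on polytopes and expansions in multivariate Bernoulli polynomials, arXiv:2203.06236.
\bibitem{brillinger} D.~R. Brillinger, The calculation of cumulants via conditioning, \emph{Ann. Inst. Statist. Math.} 21 (1969), 215--218.
\bibitem{sparse} N.~Elezovi\'c, Exact moments of discrete total variation in sparse multinomial histograms, arXiv:2612.39104.
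\bibitem{HTF} A.~Erd\'elyi et al., \emph{Higher Transcendental Functions}, Vol.~III, McGraw--Hill, 1955.
\bibitem{feray} V.~F\'eray, Weighted dependency graphs, \emph{Electron. J. Probab.} 23 (2018); arXiv:1605.03836.
\bibitem{finch} S.~Finch, Expected $n$-step product for Gaussian tours, arXiv:1512.05592.
\bibitem{holst} L.~Holst, Asymptotic normality and efficiency for certain goodness-of-fit tests, \emph{Biometrika} 59 (1972), 137--145.
\bibitem{JS} P.~Jacquet and W.~Szpankowski, Analytical depoissonization and its applications, \emph{Theoret. Comput. Sci.} 201 (1998), 1--62.
\bibitem{kamat} A.~R. Kamat, On the mean successive difference and its ratio to the root mean square, \emph{Biometrika} 40 (1953), 116--127.
\bibitem{morris} C.~Morris, Central limit theorems for multinomial sums, \emph{Ann. Statist.} 3 (1975), 165--188.
\bibitem{nabeya} S.~Nabeya, Absolute moments in 2-dimensional normal distribution, \emph{Ann. Inst. Statist. Math.} 3 (1951), 2--6.
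\end{thebibliography}

\end{document}
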